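# Uniform Convergence of the Sparsely Preconditioned Gauss-Seidel Method for Reordered H-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparison theorems for preconditioners of the form $I+S$ show that the convergence factor of a classical iteration decreases, but they allow it to remain arbitrarily close to one. We prove that a nearly linear number of multipliers suffices to reach any prescribed factor. Let $A$ be a real $n\times n$ matrix whose comparison matrix is a nonsingular M-matrix, and let $0<\varepsilon<1$. For at least nine tenths of the simultaneous orderings of the equations and unknowns, there is a strictly upper triangular $S$ with $O(\varepsilon^{-2}n\log^5n)$ nonzero entries such that the Gauss-Seidel matrix $T$ of $(I+S)A$ has spectral radius at most $\varepsilon$. Moreover, $\|T^k\|\le Cn^3\varepsilon^k$ for all $k$ in a diagonally scaled energy norm. The constants are absolute, and no symmetry or bound on the condition number is assumed. This is an existence theorem: we do not claim that $S$ is cheap to compute.

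## 1. Introduction

M-matrices and H-matrices arise from discretized convection-diffusion equations, Markov chains, and complementarity problems [1]. Consider a system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\tag{1.1}$$

with such a coefficient matrix. A much studied way to accelerate a stationary iteration is to add multiples of some equations to others first. This replaces (1.1) by $PAx=Pb$, where $P=I+S$. Split $PA=\widetilde D-\widetilde L-\widetilde U$ into its diagonal, strictly lower, and strictly upper triangular parts. The AOR method [2] then has the iteration matrix

$$\widetilde T_{\gamma,\omega}=(\widetilde D-\gamma\widetilde L)^{-1}\big[(1-\omega)\widetilde D+(\omega-\gamma)\widetilde L+\omega\widetilde U\big],\tag{1.2}$$

and $T=\widetilde T_{1,1}$ is the Gauss-Seidel matrix of $PA$.

Milaszewicz [3] chose $S$ to eliminate one column, and Hadjidimos et al. [4] attached a parameter $\alpha_i$ to each multiplier. Gunawardena et al. [5] used the first superdiagonal instead. For the column preconditioner, Liu and Chen [6] proved comparison theorems for the AOR method on Z-matrices. They also proved convergence on H-matrices for a range of parameters extending beyond $\alpha_i=1$, and left the selection of the parameters open. Much of this literature is covered by a theorem of Song [7, Theorem 3.2]. If $A$ is a nonsingular M-matrix with unit diagonal, $S\ge0$ has zero diagonal, and $PA$ is a Z-matrix, then preconditioning does not increase the spectral radius for $0\le\gamma\le1$ and $0<\omega\le1$.

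These results give no convergence factor below one that is valid for the whole class. At the other extreme, complete elimination gives $T=0$, but it generally takes on the order of $n^2$ multipliers. The underlying question is how many multipliers are needed to make the iteration fast when their positions and values are chosen well.

We answer this question up to logarithmic factors for a fixed target rate, provided that the system may be reordered. For every real H-matrix and every $\varepsilon\in(0,1)$, most orderings admit a strictly upper triangular $S$ with

$$\operatorname{nnz}(S)\le C\varepsilon^{-2}n\log^5n,\qquad \|T^k\|\le Cn^3\varepsilon^k\quad(k\ge0).\tag{1.3}$$

Here $\operatorname{nnz}$ counts nonzero entries, and the norm is a diagonally scaled energy norm. The second inequality controls the actual number of sweeps as well as the spectral radius. The matrix $PA$ need not be a Z-matrix, even when $A$ is one, so comparison of nonnegative splittings is not available.

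The closest quantitative results concern sparse approximate factorizations. These were obtained for symmetric diagonally dominant matrices by Lee et al. [8] and Kyng and Sachdeva [9], and for directed Laplacians by Cohen et al. [10]. They lead to nearly linear time solvers, whose running times we do not improve. However, their factors are applied through triangular solves, and the inverses of those factors are generally dense. In (1.3) the only added data are the entries of one explicit sparse matrix, and the splitting is the ordinary triangular splitting of $PA$.

Our starting point is the observation of Qian and Sapatnekar [11] that an inverse triangular factor can be estimated by the visit counts of random walks stopped at earlier indices. Their preconditioner keeps only the diagonal of this estimate, whereas we use whole rows. We also borrow random elimination orders and martingale analysis from [9], the shortening of walks by random terminals from [12], and the exact preservation of row sums from modified incomplete factorization [13] and from [10].

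The main difficulty is that our sampled rows are known to be accurate only on each fixed vector, while the iterates depend on the sample. We overcome it by imposing $O(\log n)$ linear constraints on each row. These cancel the feedback of that row's sampling error on itself and make a truncated generating function of the iterates an exact martingale.

Section 2 collects definitions and standard tools. Section 3 proves the result for diagonally dominant matrices, and Section 4 passes to H-matrices. Section 5 contains two examples and the remaining questions.

## 2. Preliminaries

Throughout, $n\ge2$, and $C$ denotes an absolute constant that may change between occurrences. We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, $|\cdot|_2$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. The projection onto the first $i$ coordinates is $\Pi_i$, and $\Pi_i'=I-\Pi_i$. An ordering always permutes rows and columns simultaneously. Scaling the rows of $P$ by nonzero numbers does not change $T$.

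**Definition 2.1.** A real matrix with nonpositive off-diagonal entries is a *Z-matrix*. If it also has a nonnegative inverse, it is a *nonsingular M-matrix*. The *comparison matrix* $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an *H-matrix* if $\langle A\rangle$ is a nonsingular M-matrix.

**Definition 2.2.** A real matrix $A$ is *dominant* if it has positive diagonal and is strictly diagonally dominant by both rows and columns. Its *energy norm* is $\|x\|=(x^TAx)^{1/2}$. The induced matrix norm is denoted in the same way.

**Definition 2.3.** *Weights* are numbers $w_v\ge1$ with $\sum_{v=1}^nw_v\le2n$. For a row vector $p$, let $w(p)$ be the total weight of its support. A *$w$-random ordering* sorts the indices by increasing values of independent exponential variables $\xi_v$ with rates $w_v$. Equal weights give the uniform distribution on orderings.

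**Lemma 2.4** (compensation formula; see [14]). *Let $X$ be a continuous-time Markov chain on a finite set with jump rates $q(u,u')$, and let $\tau$ be a hitting time with finite mean. For a real function $F$ on pairs of states, put*

$$Z=\sum_{\text{jumps }s\le\tau}F(X_{s-},X_s)-\int_0^\tau\sum_uq(X_s,u)F(X_s,u)\,ds.$$

*Then $\mathbb E[Z\mid X_0]=0$, and*

$$\mathbb EZ^2=\mathbb E\sum_{\text{jumps }s\le\tau}F(X_{s-},X_s)^2=\mathbb E\int_0^\tau\sum_uq(X_s,u)F(X_s,u)^2\,ds.$$

**Lemma 2.5** (Ville's inequality). *A nonnegative supermartingale starting at $1$ ever reaches the level $\lambda>0$ with probability at most $1/\lambda$.*

The next lemma is a form of balanced sampling; compare [15].

**Lemma 2.6.** *Given $y_1,\dots,y_N\in\mathbb R^d$, there is a random probability vector $\nu\in\mathbb R^N$, taking finitely many values, such that $\mathbb E\nu_l=1/N$ for all $l$. Every value of $\nu$ has at most $d+1$ nonzero entries and satisfies $\sum_l\nu_ly_l=N^{-1}\sum_ly_l$.*

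*Proof.* The probability vectors satisfying the last equation form a polytope whose vertices have at most $d+1$ nonzero entries. Write the uniform vector as a convex combination of vertices, and use the coefficients as probabilities. □

## 3. Convergence Theorem for Dominant Matrices

In this section $A$ is dominant. We encode its signs by doubling the index set, as in [16]. The *states* are $0,\pm1,\dots,\pm n$. Extend each vector $x$ by $x_0=0$ and $x_{-v}=-x_v$, and put $e_{-v}=-e_v$.

Define a Markov chain as follows. From the state $\pm v$, it jumps to $\mp\operatorname{sgn}(a_{vj})j$ at rate $|a_{vj}|$ for each $j\ne v$. It jumps to the absorbing state $0$ at rate $a_{vv}-\sum_{j\ne v}|a_{vj}|>0$. Denoting these rates by $q(u,u')$, we have

$$(Ax)_u=\sum_{u'}q(u,u')(x_u-x_{u'})\qquad(u\ne0).\tag{3.1}$$

For $v=1,\dots,n$, put $\Gamma_v(x)=\sum_uq(v,u)(x_v-x_u)^2$.

**Lemma 3.1.** *For all $x,y\in\mathbb R^n$,*

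$$\sum_{v=1}^n\Gamma_v(x)\le2\|x\|^2,\qquad |y^TAx|\le5n\|x\|\|y\|.$$

*Proof.* For this proof only, add the rates $q(0,\pm v)=a_{vv}-\sum_{j\ne v}|a_{jv}|$. Inflow then equals outflow at every state. Together with (3.1), this gives

$$2y^TAx=\sum_{u,u'}q(u,u')y_u(x_u-x_{u'}),\qquad 4\|x\|^2=\sum_{u,u'}q(u,u')(x_u-x_{u'})^2.$$

The first inequality follows.

For the second we use a standard cycle argument; compare [17]. Decompose $q$ into a nonnegative combination of simple directed cycles. Subtracting from $y$ its value at one state of a cycle does not change the sum of $y_u(x_u-x_{u'})$ over that cycle. Hence the absolute value of this sum is at most

$$\sum|y_u-y_{u'}|\sum|x_u-x_{u'}|\le(2n+1)\Big(\sum(y_u-y_{u'})^2\sum(x_u-x_{u'})^2\Big)^{1/2},$$

where all sums run over the cycle. Summing over the cycles and applying Cauchy-Schwarz gives $|y^TAx|\le(4n+2)\|x\|\|y\|$. □

Fix an ordering. Since the principal submatrices of $A$ are nonsingular, there are unique rows $g_i$ and columns $\psi_i$ that vanish at the indices $v<i$, equal $1$ at $i$, and satisfy

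$$(g_iA)_v=(A\psi_i)_v=0\qquad(v>i).$$

The rows $g_i$ form the preconditioner of complete elimination. Comparing supports gives

$$g_iA\psi_j=d_i\delta_{ij},\qquad d_i=\|\psi_i\|^2=\|g_i^T\|^2>0.$$

Put $\phi_j=\psi_j/\sqrt{d_j}$ and $\Phi=(\phi_1,\dots,\phi_n)$. The $j$th entry of $\Phi^{-1}x$ is $g_jAx/\sqrt{d_j}$, so Lemma 3.1 yields

$$|\Phi^{-1}x|_2\le5n^{3/2}\|x\|.\tag{3.2}$$

Let $g_i^+=(g^+_{iv})$ be the row defined like $g_i$, but for $\langle A\rangle$.

We now construct a random estimate of $g_i$. Let $q_i=\sum_{v>i}|a_{iv}|$, and suppose first that $q_i>0$. An *excursion for $i$* starts at a state $X_0=u$ with $|u|>i$, chosen with probability $q(i,u)/q_i$. It follows the chain until the first time $\tau$ at which $|X_\tau|\le i$. For a function $f$ on the states, define

$$\Lambda_f=\int_0^\tau\sum_{|u|\le i}q(X_s,u)f(u)\,ds,$$

and write $\Lambda$ for $\Lambda_f$ with $f\equiv1$. The excursion produces the row

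$$h=\Lambda e_i^T+q_i\int_0^\tau e_{X_s}^T\,ds.\tag{3.3}$$

If $q_i=0$, put $h=e_i^T=g_i$. A *sample row for $i$* is

$$p=\frac{h_1+\dots+h_{m_i}}{m_i\sqrt{d_i}},\qquad m_i=\max\{1,\lfloor a_{ii}/d_i\rfloor\},\tag{3.4}$$

where the $h_l$ are independent copies of $h$. Almost surely, $p$ vanishes before position $i$ and is positive at $i$. If $A$ is a Z-matrix, then $p\ge0$.

**Lemma 3.2.** *A sample row $p$ for $i$ has mean $g_i/\sqrt{d_i}$. Consequently $pA\Pi_i\phi_j$ and $pA\Pi_i'\phi_j$ have means $\delta_{ij}$ and $0$, respectively. Moreover,*

$$\operatorname{Var}(pA\Pi_i\phi_j)+\operatorname{Var}(pA\Pi_i'\phi_j)\le194\sum_vg_{iv}^+\Gamma_v(\phi_j).\tag{3.5}$$

*Let $\pi_i$ be the probability that $|X|$, after leaving $i$, reaches $\{0,\dots,i-1\}$ before returning to $i$. Then $\pi_i\le d_i/a_{ii}$.*

*Proof.* If $q_i=0$, then $p$ is deterministic, $d_i=a_{ii}$, and the claims are immediate. Let $q_i>0$. Apply Lemma 2.4 with $F(u,u')=f(u')$ for $|u'|\le i$ and $F=0$ otherwise. Only the last jump contributes to the sum, so

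$$\mathbb E\Lambda_f=\mathbb Ef(X_\tau),\qquad\|\Lambda_f\|_{L^2}\le2\|f(X_\tau)\|_{L^2}.\tag{3.6}$$

In particular, $\mathbb E\Lambda=1$ and $\|\Lambda\|_{L^2}\le2$. Next take $F(u,u')=x_{u'}-x_u$. The variable

$$Z=x_{X_\tau}-x_{X_0}+\int_0^\tau(Ax)_{X_s}\,ds$$

has mean zero given $X_0$, and $\mathbb EZ^2=\mathbb E\int_0^\tau\Gamma_{|X_s|}(x)\,ds$. By (3.3),

$$hAx=\Lambda(Ax)_i+q_i(Z+x_{X_0}-x_{X_\tau}).\tag{3.7}$$

If $x$ vanishes on $1,\dots,i$, then $x_{X_\tau}=0$ and $(Ax)_i=-q_i\mathbb Ex_{X_0}$. Hence $\mathbb E\,hAx=0$. Since $\mathbb Eh$ vanishes before $i$ and equals $1$ at $i$, we obtain $\mathbb Eh=g_i$.

The same argument applies to $\langle A\rangle$, whose excursions have the law of $|X|$. Thus, for $v>i$, the entry $g^+_{iv}$ is $q_i$ times the expected time that $|X|$ spends at $v$. It follows that

$$\sigma^2:=a_{ii}\sum_vg_{iv}^+\Gamma_v(x)=a_{ii}\big(\Gamma_i(x)+q_i\mathbb EZ^2\big).$$

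Now let $x=\phi_j$. We claim that

$$q_i\|Z\|_{L^2},\quad q_i\|x_{X_0}-x_i\|_{L^2},\quad q_i\|x_{X_\tau}-x_i\|_{L^2}\ \le\ \sigma.\tag{3.8}$$

The first two bounds follow from $q_i\le a_{ii}$ and $q_i\mathbb E(x_{X_0}-x_i)^2\le\Gamma_i(x)$. If $j>i$, the third quantity is zero. If $j\le i$, then $Ax$ vanishes at all indices above $i$. In that case $x_{X_\tau}-x_i=(x_{X_0}-x_i)+Z$ is an orthogonal sum, and the third bound follows too.

By Cauchy-Schwarz, every partial sum of $\sum_uq(i,u)(x_i-x_u)$ has absolute value at most $\sigma$. Therefore (3.6)–(3.8) give $\|hAx\|_{L^2}\le5\sigma$. For the lower triangular part, substituting $\Pi_ix$ in (3.1) gives

$$hA\Pi_ix=\Lambda\sum_{|u|<i}q(i,u)(x_i-x_u)+q_i\Lambda_f,\qquad f(u)=x_i-x_u.$$

The coefficient $\Lambda$ in (3.3) was chosen so that only differences of entries of $x$ occur here. We obtain $\|hA\Pi_ix\|_{L^2}\le4\sigma$, and hence $\|hA\Pi_i'x\|_{L^2}\le9\sigma$. The left side of (3.5) is thus at most $97\sigma^2/(m_id_i)$. Since $m_id_i\ge a_{ii}/2$, this proves (3.5).

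Finally, $\mathbb EZ=0$ for $x=\psi_i$ gives

$$d_i=(A\psi_i)_i=a_{ii}-q_i\mathbb E(\psi_i)_{X_\tau}\ge a_{ii}-q_i\Pr(|X_\tau|=i)=a_{ii}\pi_i.\qquad\square$$

The next two lemmas show that a random ordering controls both the total variance and the supports.

**Lemma 3.3.** *With probability at least $59/60$, a $w$-random ordering satisfies*

$$\sum_ig_{iv}^+\le\log_2(240n^2)\qquad\text{for all }v.\tag{3.9}$$

*Proof.* Consider the discrete walk that moves from $v$ to $u\ne v$ with probability $|a_{uv}|/a_{vv}$ and is killed otherwise. It is well defined by column dominance, and its law does not depend on the ordering. The equations defining $g_i^+$ show that $g^+_{iv}$ is the probability that the walk from $v$ visits $i$ before any earlier index. Thus $\sum_ig_{iv}^+$ is the expected number of *records*, that is, of indices which, when first visited, precede all those visited before.

Fix a path, and let $v_1,v_2,\dots$ be its distinct indices in order of appearance. Put $W_l=w_{v_1}+\dots+w_{v_l}$. Over the random ordering, $v_l$ is a record with probability $w_{v_l}/W_l$. These events are independent, because the minimum of independent exponential variables is independent of their ranking. Hence

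$$\mathbb E\,2^{\#\text{records}}=\prod_l\Big(1+\frac{w_{v_l}}{W_l}\Big)\le2\prod_{l\ge2}\frac{W_l}{W_{l-1}}\le4n.$$

By Jensen's inequality, $\mathbb E\,2^{\sum_ig^+_{iv}}\le4n$ for each fixed unknown $v$. Markov's inequality and a union bound finish the proof. □

**Lemma 3.4.** *Let $r\ge1$ be an integer, and put $c_o=w_o+\min\{2n,3r/\xi_o\}$ for each unknown $o$. Then $\mathbb E\sum_oc_o\le Crn\log n$. If we draw a $w$-random ordering and then a sample row $p$ for $o$, we have*

$$\Pr\big(w(p)>c_o\big)\le(n+8)(2/3)^r.$$

*Proof.* The first claim follows from

$$\mathbb E\min\{2n,3r/\xi_o\}\le\int_0^{2n}\min\{1,3rw_o/y\}\,dy\le1+3rw_o\ln(2n).$$

For the second, condition on $\xi_o=\xi$. Call $v\ne o$ *early* if $\xi_v<\xi$ and *late* otherwise. These statuses are independent, and $v$ is late with probability $e^{-\xi w_v}$. A *run* is a path of $|X|$ stopped at its first jump to $o$, to $0$, or to an early index. For each $v\ne o$, consider an experiment consisting of one run from $v$, empty if $v$ is early, followed by infinitely many independent runs from $o$.

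Within an experiment, reveal the status of an index when it is first met. Let $\ell$ be the weight of the late indices met so far, and let $J$ be the number of early ones. A new index $u$ multiplies $2^{-J}e^{\xi\ell/2}$ by a factor with mean

$$y+\tfrac12(1-y^2)\le1,\qquad y=e^{-\xi w_u/2}.$$

By Lemma 2.5, except with probability $n2^{-r}$, we have

$$\xi\ell/2\le(J+r)\ln2\tag{3.10}$$

at all times in all experiments.

Now fix the ordering, and write $m=m_o$ and $\pi=\pi_o$. We may assume $q_o>0$. Independently choose $v$ with the law of $|X_0|$ for an excursion for $o$. In experiment $v$, keep the first run and those runs from $o$ whose first jump goes to a late index. These are independent unsigned excursions, so we may use the first $m$ of them to bound the support of $p$.

These $m$ excursions are complete once the first run has ended and $m-1$ runs from $o$ have returned to $o$. At that moment $J\le1+J'$, where $J'$ counts the runs from $o$ that failed to return. If $m=1$, then $J'=0$. Otherwise Lemma 3.2 gives $\pi\le1/m\le1/2$. The variable $J'$ is negative binomial, and

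$$\mathbb E(3/2)^{J'}=\Big(\frac{1-\pi}{1-3\pi/2}\Big)^{m-1}\le(1+2\pi)^{m-1}<8.$$

Thus $J\le r$ except with probability $8(2/3)^r$. In that case (3.10) gives $\ell\le3r/\xi$. Since also $\ell\le2n$, we obtain $w(p)\le c_o$. □

We come to the selection of the rows. Suppose that for each $i$ we have a list of rows $p_i^1,\dots,p_i^N$ with average $\bar p_i$. Define

$$Q_i(x)=\frac1N\sum_{l=1}^N\big[(p_i^lA\Pi_ix)^2+(p_i^lA\Pi_i'x)^2\big],\qquad W(x)=\|x\|^2+\sum_iQ_i(x),$$

$$\kappa_j=W(\phi_j)\ge1,\qquad K=\sum_j\kappa_j,$$

$$\beta^2=\sum_{i,j}\big[(\bar p_iA\Pi_i\phi_j-\delta_{ij})^2+(\bar p_iA\Pi_i'\phi_j)^2\big].$$

**Lemma 3.5.** *Let $R\ge1$, let $t\ge1$ be an integer, and let $c_1,\dots,c_n>0$. Assume that $4R\beta\sqrt K\le1$. Then there is a matrix $P$ whose $i$th row is a convex combination of at most $\mu_i$ members of the $i$th list, where*

$$\sum_ic_i\mu_i\le Ct^2R^2\sum_ic_i\kappa_i.\tag{3.11}$$

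*The diagonal entries of $PA$ are nonzero, and its Gauss-Seidel matrix satisfies*

$$\|T^k\|\le60n^{3/2}KR^{-k}\qquad(0\le k\le t).\tag{3.12}$$

*Proof.* We work over the ring $\mathcal R=\mathbb R[z]/(z^{t+1})$. Extend the quadratic forms $W$, $Q_i$, and $|\cdot|_2^2$ to polynomials by summing over the coefficients. Multiplication by $z$ does not increase any of them. The triangle inequality and Cauchy-Schwarz therefore give

$$W(f\zeta)\le(t+1)W(f)|\zeta|_2^2\qquad(f\in\mathcal R^n,\ \zeta\in\mathcal R).\tag{3.13}$$

For a real row $p$, put $B_i(p)=pA\Pi_i+Rz\,pA\Pi_i'$. If $P$ has rows $p_i$, let $B(P)$ have rows $B_i(p_i)$. With $M=\widetilde D-\widetilde L$, we have $B(P)=M-Rz\widetilde U$. This matrix is invertible over $\mathcal R$ exactly when $M$ is invertible, and then

$$B(P)^{-1}=\sum_{k=0}^tR^kz^kT^kM^{-1}.\tag{3.14}$$

*Step 1: the initial matrix.* Let $P_0$ have rows $\bar p_i$. Then $B(P_0)\Phi=I+F_0+RzF_1$, where $\|F_0\|_F^2+\|F_1\|_F^2=\beta^2$. The perturbation of $I$ has Euclidean operator norm at most $2R\beta\le1/(2\sqrt K)$ on $\mathcal R^n$. Hence $Y_0=B(P_0)^{-1}$ exists, and $Y_0e_j=\phi_j+\Phi y$ with $|y|_2\le K^{-1/2}$. Since $W(\Phi y)\le K|y|_2^2\le1$, we obtain

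$$W(Y_0e_j)\le4\kappa_j.\tag{3.15}$$

*Step 2: replacing one row.* We replace the rows successively. Suppose that $P_{i-1}$ has been constructed and that $Y_{i-1}=B(P_{i-1})^{-1}$ exists. The $i$th row of $P_{i-1}$ is still $\bar p_i$. Put

$$f=Y_{i-1}e_i,\qquad n_i=\lceil4(t+1)R^2W(f)\rceil\ge1.$$

Apply Lemma 2.6 to the $N$ elements $B_i(p_i^l)f$ of $\mathcal R\cong\mathbb R^{t+1}$. Let $p_i$ be the average of $n_i$ independent copies of $\sum_l\nu_lp_i^l$. It uses at most $\mu_i=(t+2)n_i$ members of the list. Form $P_i$ by putting $p_i$ in place of $\bar p_i$.

Let $\eta=B_i(p_i-\bar p_i)$, so that $B(P_i)=B(P_{i-1})+e_i\eta$. The constraints in Lemma 2.6 say precisely that $\eta f=0$. Direct multiplication now shows that $B(P_i)$ has the inverse

$$Y_i=Y_{i-1}-f\,\eta Y_{i-1}.\tag{3.16}$$

Let $\mathbb E_i$ denote expectation conditional on the first $i-1$ replacements. Since $\mathbb E_i\eta=0$, the matrices $Y_i$ form a martingale. The process has finitely many outcomes, so all its moments are finite.

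*Step 3: the variance.* For any real vector $a$, Jensen's inequality gives

$$\mathbb E_i\Big(\sum_l\nu_lp_i^la\Big)^2\le\frac1N\sum_l(p_i^la)^2.\tag{3.17}$$

Averaging $n_i$ independent copies divides the variance by $n_i$. Consequently $\mathbb E_i|\eta y|_2^2\le2R^2Q_i(y)/n_i$ for every $y\in\mathcal R^n$ determined by the earlier steps.

Fix $j$ and put $y_i=Y_ie_j$. From (3.13), (3.16), and the choice of $n_i$,

$$\mathbb E_iW(y_i-y_{i-1})\le(t+1)W(f)\frac{2R^2}{n_i}Q_i(y_{i-1})\le\tfrac12Q_i(y_{i-1}).$$

Martingale increments are orthogonal with respect to $W$. Also $\mathbb EQ_i(y_{i-1})\le\mathbb EQ_i(y_n)$, by convexity. Therefore

$$\mathbb EW(y_n)\le W(y_0)+\tfrac12\sum_i\mathbb EQ_i(y_n)\le W(y_0)+\tfrac12\mathbb EW(y_n).$$

Using (3.15) and convexity once more, we conclude that

$$\mathbb EW(Y_ie_j)\le8\kappa_j\qquad\text{for all }i,j.\tag{3.18}$$

In particular, $\mathbb En_i\le1+32(t+1)R^2\kappa_i$.

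*Step 4: choosing an outcome.* Let $P=P_n$. By (3.17), $\mathbb E\|M\Phi\|_F^2\le\sum_{i,j}Q_i(\phi_j)\le K$. By Markov's inequality, there is an outcome in which each of

$$\sum_ic_in_i,\qquad\sum_jW(Y_ne_j),\qquad\|M\Phi\|_F^2$$

is at most four times its mean. For this outcome (3.11) holds, $\|M\Phi\|_F^2\le4K$, and (3.14) and (3.18) give

$$R^{2k}\sum_j\|T^kM^{-1}e_j\|^2\le32K\qquad(k\le t).$$

Hence

$$R^k\|T^kx\|\le\sqrt{32K}\,|Mx|_2\le\sqrt{128}\,K\,|\Phi^{-1}x|_2.$$

Now (3.2) gives (3.12). □

We can now prove the main theorem of this section.

**Theorem 3.6.** *Let $A$ be dominant, let $w$ be weights, and let $0<\varepsilon<1$. With probability at least $9/10$, a $w$-random ordering admits a unit upper triangular matrix $P$, with rows $p_i$, such that the Gauss-Seidel matrix $T$ of $PA$ is defined and*

$$\sum_iw(p_i)\le C\varepsilon^{-2}n\log^5n,\qquad\|T^k\|\le Cn^3\varepsilon^k\quad(k\ge0).$$

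*If $A$ is a Z-matrix, then $P$ can be taken nonnegative.*

*Proof.* If $\varepsilon<n^{-1/2}$, take $p_i=g_i$. Then $T=0$, and the total weight is at most $2n^2\le2\varepsilon^{-2}n$. These rows are nonnegative when $A$ is a Z-matrix.

Otherwise, put

$$R=2/\varepsilon\le2\sqrt n,\qquad\kappa=2+388\log_2(240n^2),\qquad N=\lceil(480\kappa)^2n^3\rceil.$$

Choose the least positive integers $r$ and $t$ with

$$nN(n+8)(2/3)^r\le1/60,\qquad2^t\ge3600n^{5/2}\kappa.$$

Each of $\kappa$, $r$, and $t$ is $O(\log n)$.

Draw the ordering, and then draw $N$ independent sample rows for each $i$. Let $c_i$ be as in Lemma 3.4. Conditional on any values of the $\xi_v$ for which (3.9) holds, Lemmas 3.1 and 3.2 give

$$\mathbb E\kappa_j\le2+194\sum_v\Big(\sum_ig_{iv}^+\Big)\Gamma_v(\phi_j)\le\kappa,\qquad\mathbb E\beta^2\le\frac{n\kappa}N.$$

By Lemmas 3.3 and 3.4 and Markov's inequality, each of the following fails with probability at most $1/60$:

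$$\text{(3.9)};\qquad\sum_ic_i\le Cn\log^2n;\qquad w(p_i^l)\le c_i\ \text{ for all }i,l.$$

Conditional on (3.9), the same is true of each of

$$K\le60n\kappa;\qquad\sum_ic_i\kappa_i\le60\kappa\sum_ic_i;\qquad\beta^2\le60n\kappa/N.$$

All six therefore hold with probability at least $9/10$. In particular, with at least this probability the ordering admits lists with these properties.

For such lists, the choice of $N$ gives $4R\beta\sqrt K\le1$. Lemma 3.5 provides $P$ with

$$\sum_iw(p_i)\le\sum_ic_i\mu_i\le Ct^2R^2\kappa\,n\log^2n\le C\varepsilon^{-2}n\log^5n$$

and

$$\|T^k\|\le3600n^{5/2}\kappa\,(\varepsilon/2)^k\qquad(0\le k\le t).$$

Thus $\|T^t\|\le\varepsilon^t$. Dividing an arbitrary $k$ by $t$ with remainder gives $\|T^k\|\le Cn^3\varepsilon^k$.

Every row of $P$ is a convex combination of sample rows. Hence $P$ is upper triangular with positive diagonal, and it is nonnegative when $A$ is a Z-matrix. Dividing each row by its diagonal entry changes neither $T$ nor the supports. □

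## 4. Gauss-Seidel and AOR Methods for H-Matrices

Let $A$ be a real H-matrix. The vectors $u=\langle A\rangle^{-1}\mathbf 1$ and $v=\langle A\rangle^{-T}\mathbf 1$ are positive. Put

$$D_1=\operatorname{diag}(v_i\operatorname{sgn}a_{ii}),\qquad D_2=\operatorname{diag}(u_i),\qquad\|x\|_*=(x^TD_2^{-1}D_1Ax)^{1/2}.\tag{4.1}$$

If $A$ is symmetric with positive diagonal, then $D_1=D_2$, and $\|\cdot\|_*$ is the usual energy norm.

**Lemma 4.1.** *The matrix $\widehat A=D_1AD_2$ is dominant, and $\|x\|_*$ is the energy norm of $D_2^{-1}x$ with respect to $\widehat A$.*

*Proof.* The diagonal of $\widehat A$ is positive. Its comparison matrix has row sums $v_i>0$ and column sums $u_i>0$. The norm identity follows by substitution. □

**Theorem 4.2.** *Let $A$ be a real $n\times n$ H-matrix, and let $0<\varepsilon<1$.*

(a) *For at least nine tenths of all orderings, there is a strictly upper triangular $S$ such that the Gauss-Seidel matrix $T$ of $(I+S)A$ is defined and*

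$$\operatorname{nnz}(S)\le C\varepsilon^{-2}n\log^5n,\qquad\rho(T)\le\varepsilon,\qquad\|T^k\|_*\le Cn^3\varepsilon^k\quad(k\ge0).$$

(b) *For some ordering, there is such an $S$ that also satisfies*

$$\operatorname{nnz}\big((I+S)A\big)\le C\varepsilon^{-2}\operatorname{nnz}(A)\log^5n.$$

(c) *If $A$ is a nonsingular M-matrix, then $S$ can be taken nonnegative in both* (a) *and* (b).

*Proof.* Apply Theorem 3.6 to $\widehat A$, obtaining $\widehat P$ and $\widehat T$. Put $I+S=D_1^{-1}\widehat PD_1$, which has the same pattern as $\widehat P$. Then

$$(I+S)A=D_1^{-1}(\widehat P\widehat A)D_2^{-1},\qquad T=D_2\widehat TD_2^{-1}.$$

The norm bound follows from Lemma 4.1. Taking $k$th roots and letting $k\to\infty$ gives $\rho(T)\le\varepsilon$. The weights $w_j=1$ give (a).

For (b), let $\Delta_j$ be the number of nonzero entries in row $j$ of $A$, and use $w_j=1+n\Delta_j/\operatorname{nnz}(A)$. For every row $p$ we then have $\operatorname{nnz}(p)\le w(p)$ and $\operatorname{nnz}(pA)\le w(p)\operatorname{nnz}(A)/n$.

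In case (c), $\widehat A$ is a Z-matrix and $D_1$ has positive diagonal. Hence $\widehat P\ge0$ and $S\ge0$. □

**Corollary 4.3.** *Take an ordering and a matrix $S$ as in Theorem 4.2.*

(a) *For $\omega>0$, the AOR method with $\gamma=1$ satisfies*

$$|1-\omega|\le\rho(\widetilde T_{1,\omega})\le|1-\omega|+\omega\varepsilon.$$

(b) *In exact arithmetic, the Gauss-Seidel method reduces every initial error by a factor $\delta\in(0,1)$ in the norm* (4.1) *within*

$$\big\lceil\log(Cn^3/\delta)/\log(1/\varepsilon)\big\rceil$$

*sweeps. Given $S$ and the diagonal of $PA$, a sweep takes $O(\operatorname{nnz}(A)+\operatorname{nnz}(S))$ operations.*

*Proof.* By (1.2), $\widetilde T_{1,\omega}=(1-\omega)I+\omega T$. Since $Te_1=0$ and $\rho(T)\le\varepsilon$, part (a) follows.

The number of sweeps follows from the norm bound. To carry out a sweep, maintain the residual $b-Ax$. Step $i$ adds $p_i(b-Ax)/(PA)_{ii}$ to $x_i$ and updates the residual using column $i$ of $A$. □

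## 5. Examples

The first example shows that the size in Theorem 4.2 is optimal up to logarithmic factors for fixed $\varepsilon$. The second shows how the construction leaves the setting of the comparison theorems.

**Example 5.1.** Let $n$ be even, and let $A$ be the direct sum of $n/2$ copies of

$$\begin{pmatrix}1&-a\\-a&1\end{pmatrix},\qquad\sqrt\varepsilon<a<1.$$

Let $S$ be any matrix, triangular or not, with fewer than $n/2$ nonzero entries. Then both rows of some block are unchanged in $(I+S)A$. In every ordering, that block contributes the factor $\lambda(\lambda-a^2)$ to $\det(\lambda(\widetilde D-\widetilde L)-\widetilde U)$. Hence $\rho(T)\ge a^2>\varepsilon$ whenever $T$ is defined.

**Example 5.2.** Let $A=(n+\delta)I-\mathbf 1\mathbf 1^T$ with $\delta>0$. This is a dominant M-matrix, and its unpreconditioned Gauss-Seidel factor tends to one as $\delta\to0$. For $i<n$ we have $q_i=n-i$ and $\Lambda=(i+\delta)\tau$. By (3.3), the matrix $S$ constructed in Theorem 3.6 satisfies

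$$\sum_{j>i}S_{ij}=\frac{n-i}{i+\delta},\qquad(PA)_{ij}=(n+\delta)\Big(S_{ij}-\frac1{i+\delta}\Big)\quad(j>i).$$

If row $i$ of $S$ omits even one position $j>i$, then row $i$ of $PA$ has a positive off-diagonal entry.

Write the multipliers as $S_{ij}=-\alpha_{ij}a_{ij}/a_{jj}$, in analogy with [4, 6]. If the row has $k$ nonzero entries, their parameters $\alpha_{ij}$ have the average

$$\frac{(n-1+\delta)(n-i)}{k(i+\delta)}.$$

For $i\le n/2$, $\delta\le1$, and $k$ much smaller than $n$, this lies far above the classical range $[0,1]$.

**Remark 5.3.** The construction uses the exact pivots $d_i$ and the dense matrices $Y_i$, so it costs more than solving a single system. We do not know whether a matrix $S$ as in Theorem 4.2 can be found in nearly linear time. We also leave open whether reordering can be avoided, and whether a similar norm bound can be achieved for the AOR methods with $\gamma\ne1$, including the Jacobi method.
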